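# The Exact Range of Network-Independent Learning Rates for Exact-Diffusion over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Exact-Diffusion converges, and achieves linear speedup, with learning rates that do not depend on the network. These guarantees assume that the network, although unknown, stays fixed. This paper determines exactly which learning rates remain valid when the network may change between iterations. For symmetric positive semidefinite mixing matrices and $L$-smooth, $\mu$-strongly convex costs, they form the interval $2/(3\mu)\le\alpha<2/L$. Every smaller learning rate diverges on some sequence of networks, and no learning rate is safe when $L/\mu\ge3$. We obtain the interval in closed form for every lower bound on the self-weights and for a family of methods that connects D-SGD to Exact-Diffusion. Within this family, network independence is compatible with linear speedup when the gain of the bias correction is below $\alpha\mu$ by a fixed factor, and incompatible when it is above by a fixed factor. Exact-Diffusion falls in the second case.**

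## I. INTRODUCTION

Consider $n$ nodes that exchange messages over a network in order to solve

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E\,F_i(x;\xi_i),\tag{1}$$

where only node $i$ can sample the data $\xi_i$. Standard methods include D-SGD [2], which is biased under heterogeneous data, and Exact-Diffusion/NIDS [3], [4] and gradient tracking (GT) [5], which remove the bias.

Nodes rarely know how well connected they are, so it is valuable that Exact-Diffusion converges for all $0<\alpha<2/L$ on any fixed undirected network [4]. Yuan, Alghunaim and Yuan [1] added that, for $\alpha\le1/(4L)$, its steady-state error under gradient noise is at most $\alpha\sigma^2/(n\mu)+O(\alpha^2)$. The factor $1/n$ is called linear speedup.

Since these conditions do not mention the network, one might expect them to survive when the network is replaced during the run. We therefore ask: *which learning rates work for every sequence of networks, and do they still give linear speedup?*

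Earlier work gives partial information. The guarantees for GT [5], [6] and ADOM+ [7] on time-varying networks use parameters tuned to the mixing rate. Exact-Diffusion can be certified numerically for a given mixing rate [8]. It can diverge on fixed directed networks [3], as second-order consensus does on long directed rings [9].

The closest work is by Li, Chesi and Hong [10], with a discretization in [11]. They use passivity to obtain an eigenvalue-free sufficient condition for a continuous-time proportional-integral method on switching balanced digraphs. Without proportional feedback, their condition is the continuous-time analogue of ours for Exact-Diffusion with small $\alpha\mu$. They leave the exact passivity index for non-quadratic costs open. We follow their separation of node and network inequalities, and obtain a condition that is both necessary and sufficient.

This paper makes three contributions, summarized in Table I. The main one is the exact set of network-independent learning rates for Exact-Diffusion and all its damped versions. We then show that larger self-weights, which can stabilize Exact-Diffusion, destroy its linear speedup. Finally, we show that damping the correction preserves both properties.

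**TABLE I:** Learning rates and steady-state errors. Here $\kappa=L/\mu$, while $\lambda$ and $\theta$ are defined in Assumption 1 and $a_\star$ in (9). The lower bound assumes $\kappa\ge2$ and $\alpha\le1/(4L)$.

| Method | Network | Learning rate | Error |
|---|---|---|---|
| ED [1] | fixed, symmetric PSD | $\alpha\le\frac1{4L}$ | $\frac{\alpha\sigma^2}{n\mu}+O(\alpha^2)$ |
| GT [6] | varying | $O\big(\frac{(1-\lambda)^2}{L\sqrt\kappa}\big)$ | $O(\frac{\alpha\sigma^2}{n\mu})+O(\alpha^2)$ |
| ED (Thm. 1) | varying, symmetric PSD | iff $\frac2{3\mu}\le\alpha<\frac2L$ | N.A. |
| ED (Thms. 1, 2) | varying, laziness $\theta$ | iff $\frac{a_\star}\mu\le\alpha<\frac2L$ | $\Omega(\frac{\alpha\sigma^2}\mu)$ |
| Damped ED (Thm. 3) | varying | $\alpha\le\frac1{4L}$ | $\frac{\alpha\sigma^2}{n\mu}+O(\alpha^2)$ |

**Notations.** Bold vectors stack the local vectors, and $\mathbf f(\mathbf x)=\sum_if_i(x_i)$. We write $\mathbf W=W\otimes I_d$, $J=\frac1n\mathbf 1\mathbf 1^T$, $\mathbf J=J\otimes I_d$, $\mathbf x_\perp=\mathbf x-\mathbf J\mathbf x$ and $\bar x=\frac1n\sum_ix_i$. The solution of (1) is $x^\star$, and $\mathbf x^\star=\mathbf 1\otimes x^\star$. Unmarked norms are Euclidean or spectral.

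## II. DECENTRALIZED STOCHASTIC METHODS

### A. From D-SGD to Exact-Diffusion

Given a correction gain $\gamma\in[0,1]$ and $\boldsymbol\psi^0=\mathbf x^0$, we study

$$\begin{aligned}\boldsymbol\psi^{k+1}&=(1-\gamma)\boldsymbol\psi^k+\gamma\mathbf x^k-\alpha\nabla\mathbf F(\mathbf x^k;\xi^k),\\ \boldsymbol\phi^{k+1}&=\boldsymbol\psi^{k+1}+\mathbf x^k-\boldsymbol\psi^k,\\ \mathbf x^{k+1}&=\mathbf W_k\boldsymbol\phi^{k+1}.\end{aligned}\tag{2}$$

The endpoints are the two algorithms of [1]: $\gamma=0$ is D-SGD and $\gamma=1$ is Exact-Diffusion. Intermediate values shorten the dual step, a familiar design parameter [8], [10]. We call the resulting method damped Exact-Diffusion, and we assume $\gamma\in(0,1]$ from now on.

### B. Assumptions

**Assumption 1** (MIXING MATRICES). *The $W_k$ are deterministic, nonnegative and doubly stochastic. For some mixing rate $\lambda<1$ and a given laziness $\theta\in[0,1)$,*

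$$\|W_k-J\|\le\lambda,\qquad\|W_k-\theta I\|\le1-\theta.\tag{3}$$

The second condition is vacuous for $\theta=0$. It holds with $\theta=1/2$ for the symmetric positive semidefinite matrices of [1]. It also holds whenever all self-weights are at least $\theta$, which the nodes can arrange locally by using $\theta I+(1-\theta)W_k$. Thus $\theta$ is a design choice, whereas $\lambda$ is unknown.

**Assumption 2** (COSTS). *Every $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$.*

**Assumption 3** (NOISE). *Given the past, the errors $s_i^k=\nabla F_i(x_i^k;\xi_i^k)-\nabla f_i(x_i^k)$ are independent across nodes, with zero mean and second moment at most $\sigma^2$.*

Fix $\gamma,\theta,\mu,L$. We call $\alpha>0$ **network-independent** if, for $\sigma=0$, recursion (2) converges to $\mathbf x^\star$ for all $n,d,\lambda,\mathbf x^0$ and all networks and costs satisfying Assumptions 1–2.

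## III. STABILITY ANALYSIS

### A. Error recursion

Define

$$\tilde{\mathbf x}=\mathbf x-\mathbf x^\star,\qquad\tilde{\boldsymbol\phi}=\boldsymbol\phi-\mathbf x^\star,\qquad\tilde{\boldsymbol\psi}=\boldsymbol\psi-\mathbf x^\star+\tfrac\alpha\gamma\nabla\mathbf f(\mathbf x^\star),$$

and $\mathbf g(\mathbf v)=\alpha\nabla\mathbf f(\mathbf x^\star+\mathbf v)-\alpha\nabla\mathbf f(\mathbf x^\star)$. Then

$$\begin{aligned}\tilde{\boldsymbol\psi}^{k+1}&=(1-\gamma)\tilde{\boldsymbol\psi}^k+\gamma\tilde{\mathbf x}^k-\mathbf g(\tilde{\mathbf x}^k)-\alpha\mathbf s^k,\\ \tilde{\boldsymbol\phi}^{k+1}&=\tilde{\mathbf x}^k+\tilde{\boldsymbol\psi}^{k+1}-\tilde{\boldsymbol\psi}^k,\qquad\tilde{\mathbf x}^{k+1}=\mathbf W_k\tilde{\boldsymbol\phi}^{k+1}.\end{aligned}\tag{4}$$

In terms of $\mathbf r^k=\tilde{\boldsymbol\phi}^{k+1}-\tilde{\mathbf x}^{k+1}$, this reads

$$\begin{aligned}\tilde{\mathbf x}^{k+1}&=\tilde{\mathbf x}^k-\mathbf g(\tilde{\mathbf x}^k)-\alpha\mathbf s^k-\gamma(\tilde{\boldsymbol\psi}^k-\tilde{\mathbf x}^k)-\mathbf r^k,\\ \tilde{\boldsymbol\psi}^{k+1}-\tilde{\mathbf x}^{k+1}&=\tilde{\boldsymbol\psi}^k-\tilde{\mathbf x}^k+\mathbf r^k.\end{aligned}\tag{5}$$

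Since $\mathbf J\mathbf r^k=0$ and $\mathbf J\nabla\mathbf f(\mathbf x^\star)=0$, we always have

$$\mathbf J\tilde{\boldsymbol\psi}^k=\mathbf J\tilde{\mathbf x}^k.\tag{6}$$

Let $\tau=\theta/(1-\theta)$. Expanding the squares gives

$$N(\boldsymbol\phi,\mathbf x)\triangleq\|\boldsymbol\phi\|^2-\|\mathbf x\|^2-\tau\|\boldsymbol\phi-\mathbf x\|^2=\frac{(1-\theta)^2\|\boldsymbol\phi\|^2-\|\mathbf x-\theta\boldsymbol\phi\|^2}{1-\theta}.\tag{7}$$

Hence $N(\boldsymbol\phi,\mathbf W_k\boldsymbol\phi)\ge0$ by (3). For $0<a\le\alpha\mu$, we also use

$$H_a(\mathbf v)=\alpha\big[\mathbf f(\mathbf x^\star+\mathbf v)-\mathbf f(\mathbf x^\star)-\langle\nabla\mathbf f(\mathbf x^\star),\mathbf v\rangle\big]-\tfrac a2\|\mathbf v\|^2.\tag{8}$$

This function is convex and $(\alpha L-a)$-smooth, and $\mathbf g(\mathbf v)=a\mathbf v+\nabla H_a(\mathbf v)$.

### B. The exact range

The function $(\gamma-a)(2-a)/a^2$ decreases from $\infty$ to $0$ on $(0,\gamma]$. It equals $\tau$ at

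$$a_\star=\frac{4\gamma}{2+\gamma+\sqrt{(2-\gamma)^2+8\gamma\tau}}.\tag{9}$$

**Theorem 1** (EXACT RANGE). *A learning rate is network-independent if and only if*

$$\frac{a_\star}\mu\le\alpha<\frac2L.\tag{10}$$

*More precisely, let $\sigma=0$.*

*(i) Under (10) and Assumptions 1–2,*

$$\|\tilde{\mathbf x}^k\|^2+\|\tilde{\boldsymbol\psi}^k\|^2\le C(1-1/C)^k\big(\|\tilde{\mathbf x}^0\|^2+\|\tilde{\boldsymbol\psi}^0\|^2\big),$$

*where $C>1$ depends only on $\alpha\mu,\alpha L,\gamma,\theta,\lambda$.*

*(ii) If $0<\alpha\mu<a_\star$, there are scalar quadratic costs of curvature $\mu$ and a periodic sequence of symmetric matrices satisfying Assumption 1 for which the run from $\mathbf x^0=0$ has $\limsup_k\|\tilde{\mathbf x}^k\|^{1/k}>1$. Each network in the sequence is a path. Such divergence also occurs on a fixed directed network satisfying Assumption 1.*

*Proof:* Part (i) is proved in Appendix I. If $\alpha\ge2/L$, the costs $f_i=Lx^2/2$ give $\bar x^k=(1-\alpha L)^k\bar x^0$, so convergence fails. It remains to prove (ii).

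*Step 1: an unstable frequency.* Let $a=\alpha\mu$, so that $\mathbf g(\mathbf v)=a\mathbf v$, and define

$$M(z)=\frac{z-1}{z-1+\gamma},\qquad\Lambda(z)=\frac z{1+(\gamma-a)M(z)}.$$

On $|z|=1$ we have $2\operatorname{Re}M=(2-\gamma)|M|^2$ and $1+(\gamma-a)M-z=-(z-1+a)M$. Therefore

$$N(1,\Lambda)=|\Lambda M|^2\big[(\gamma-a)(2-a)-\tau|z-1+a|^2\big].\tag{11}$$

Since $a<a_\star$, this is positive at a nonreal root of unity $z_0$ near $1$. By (7), $|\Lambda(z_0)-\theta|<1-\theta$. Choose a multiple $n$ of the order of $z_0$ so large that

$$|\Lambda(z_0)-\theta|<(1-\theta)\cos(\pi/n).\tag{12}$$

The only finite pole of $\Lambda$ is real, and $|\Lambda|\to\infty$ at infinity. So there is $z=\varrho z_0$ with $\varrho>1$ and $|\Lambda(z)-\theta|=(1-\theta)\cos(\pi/n)$. Write $\Lambda=\Lambda(z)$, $\omega=e^{2\pi\mathrm i/n}$ and $z_0=\omega^m$. As $|1+\omega|=2\cos(\pi/n)$, some $\chi$ of modulus one solves

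$$(\Lambda-\theta)\chi=(1-\theta)\tfrac{1+\bar\omega}2\bar\chi.\tag{13}$$

*Step 2: the networks.* Label the nodes modulo $n$. Let $[P_k]_{ij}=1/2$ if $i+j+2mk\equiv0$ or $1$, and let all other entries vanish. Then $P_0$ is the random walk on the path $0,1,-1,2,-2,\dots$ with a loop at each end, and $P_k$ is a relabeling of $P_0$. The matrices $W_{k-1}=\theta I+(1-\theta)P_k$ are symmetric, periodic in $k$, and satisfy Assumption 1. Put

$$\tilde\phi_j^k=\operatorname{Re}(\chi z^k\omega^j),\quad\tilde x_j^k=\operatorname{Re}(\Lambda\chi z^k\omega^j),\quad\tilde\psi_j^k=\operatorname{Re}\Big(\tfrac{\gamma-a}{z-1+\gamma}\Lambda\chi z^k\omega^j\Big).\tag{14}$$

The first two equations of (4) hold by the definition of $\Lambda$. The third follows from (13), because

$$(P_k\tilde{\boldsymbol\phi}^k)_i=\varrho^k\operatorname{Re}\big(\chi\tfrac{1+\omega}2\omega^{-i-mk}\big)=\operatorname{Re}\big(\bar\chi\tfrac{1+\bar\omega}2z^k\omega^i\big).$$

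This solution has zero network averages, and $\|\tilde{\mathbf x}^k\|^2=\frac n2|\Lambda|^2\varrho^{2k}$ with $\Lambda\ne0$.

For a fixed directed network, use $2n$ nodes and replace $\omega$ by $e^{\pi\mathrm i/n}$. The number $(\Lambda-\theta)/(1-\theta)$ lies in the interior of the convex hull of the powers of $\omega$. It therefore equals $\sum_lp_l\omega^l$ for a positive probability vector $p$. Then (14) solves (4) with $[W]_{ij}=\theta\delta_{ij}+(1-\theta)p_{j-i}$.

*Step 3: initialization.* Any state $(\tilde{\mathbf x},\tilde{\boldsymbol\psi})=(0,\mathbf c)$ with $\sum_ic_i=0$ is the initial state of (2) for $\mathbf x^0=0$ and $f_i=\frac\mu2x^2+\frac\gamma\alpha c_ix$. The run started at time $-1$ from $(0,-\tilde{\boldsymbol\phi}^0/\gamma)$ reaches the same $\tilde{\mathbf x}^0$ as (14). By linearity, (14) is the sum of this run and a run started at time $0$ from some such state $(0,\mathbf c)$. One of the two must grow exponentially. ■

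**Remark 1** (EXACT-DIFFUSION). For $\gamma=1$, we have $a_\star=4/(3+\sqrt{1+8\tau})$. When $\theta=1/2$, the path matrices above are positive semidefinite. The range for time-varying matrices of the type used in [1] is thus exactly

$$\frac2{3\mu}\le\alpha<\frac2L.$$

It is empty when $\kappa\ge3$. Laziness restores convergence: $\alpha=1/L$ is network-independent if and only if $1-\theta\le1/(2\kappa^2-3\kappa+2)$. ■

**Remark 2** (ARBITRARY WEIGHTS). For $\theta=0$, condition (10) becomes $\gamma\le\alpha\mu$ and $\alpha<2/L$. This is how far one can move from D-SGD toward Exact-Diffusion without restricting the self-weights. ■

**Remark 3** (QUADRATICS ARE THE WORST CASE). Both endpoints in (10) are set by scalar quadratics. This is not automatic for methods with memory: the heavy-ball method can converge on every quadratic in the class and still cycle on another cost in it [12]. ■

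## IV. LINEAR SPEEDUP ANALYSIS OF EXACT-DIFFUSION

By Remark 1, a small learning rate requires very lazy weights. The next result shows that the nodes then mix too slowly to benefit from each other's samples.

**Theorem 2** (NO LINEAR SPEEDUP). *Let $L\ge2\mu$, $\epsilon\in(0,1]$, $\alpha\mu\le\epsilon/8$ and $\gamma\ge(1+\epsilon)\alpha\mu$. Suppose that $\alpha$ is network-independent. Take $f_i(x)=\frac\mu2x^2+\frac\mu2\min\{x,0\}^2$ and independent $\mathcal N(0,\sigma^2)$ noise. Then, for every $n$ and every sequence satisfying Assumption 1,*

$$\limsup_{k\to\infty}\mathbb E|\bar x^k-x^\star|^2\ge\Big(\frac\epsilon{120}\Big)^2\frac{\alpha\sigma^2}\mu.\tag{15}$$

*Proof:* Here $x^\star=0$ and $\nabla\mathbf f(\mathbf x^\star)=0$. Let $a=\alpha\mu$. Theorem 1 gives $\tau\ge(\gamma-a)/a^2$. Since $1-\theta\le1/\tau$,

$$1-\theta\le a/\epsilon\le1/8,\qquad\gamma(1-\theta)\le2a^2/\epsilon.$$

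By (3), the diagonal entries of $W_k$ are at least $2\theta-1$, so $\|I-W_k\|_1\le4(1-\theta)\le1/2$. As $\mathbf r^k=(I-W_k)(\mathbf x^{k+1}+\mathbf r^k)$, we obtain $\|\mathbf r^k\|_1\le8(1-\theta)\|\mathbf x^{k+1}\|_1$. Also $\|\mathbf g(\mathbf x)\|_1\le2a\|\mathbf x\|_1$.

Let $m=\lfloor1/a\rfloor\ge7/(8a)$. Write $\sum^\pm$ for the sum over $l\le k<l+m$ minus the sum over $l+m\le k<l+2m$. From (5),

$$\alpha\sum\nolimits^\pm\mathbf s^k=\mathbf x^l-2\mathbf x^{l+m}+\mathbf x^{l+2m}-\sum\nolimits^\pm\big(\mathbf g(\mathbf x^k)+\mathbf r^k\big)+\gamma\sum_{k=l}^{l+m-1}\sum_{j=k}^{k+m-1}\mathbf r^j.$$

Each entry on the left has mean absolute value $2\alpha\sigma\sqrt{m/\pi}\ge\sigma\sqrt{\alpha/\mu}$. With $X_k=\frac1n\mathbb E\|\mathbf x^k\|_1$, it follows that $\sigma\sqrt{\alpha/\mu}\le\sum_{j=0}^{2m}c_jX_{l+j}$. The coefficients $c_j\ge0$ do not depend on $l$, and

$$\sum_jc_j\le4+4am+8(1-\theta)(2m+\gamma m^2)\le40/\epsilon.$$

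Averaging over $l$ gives $\liminf_K\frac1K\sum_{k<K}X_k\ge\frac\epsilon{40}\sigma\sqrt{\alpha/\mu}$.

Since $f_i'(x)=\frac32\mu x-\frac12\mu|x|$, equations (5)–(6) give

$$X_k=3\,\mathbb E\bar x^k+\tfrac2a\big(\mathbb E\bar x^{k+1}-\mathbb E\bar x^k\big).$$

If $\mathbb E\bar x^k$ is unbounded, (15) is immediate. Otherwise, averaging over $k$ yields $\limsup_k\mathbb E\bar x^k\ge\frac\epsilon{120}\sigma\sqrt{\alpha/\mu}$, and (15) follows from Jensen's inequality. ■

**Remark 4** (COMPARISON WITH FIXED NETWORKS). For Exact-Diffusion with $\kappa\ge2$, the choice $\epsilon=1$ covers all $\alpha\le1/(4L)$. Whatever the laziness, such a learning rate either diverges on some sequence of networks or leaves a worst-case error that does not vanish as $n\to\infty$. This is consistent with [1], whose $O(\alpha^2)$ term grows with $1/(1-\lambda)$. ■

## V. LINEAR SPEEDUP ANALYSIS OF DAMPED EXACT-DIFFUSION

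We now take $\gamma=(1-\epsilon)\alpha\mu$ with $\epsilon\in(0,1)$, and allow $\theta=0$. Let $H=H_\gamma$ have convex conjugate $H^*$. Put $\mathbf y^k=-\gamma\tilde{\boldsymbol\psi}^k$ and $\tilde{\boldsymbol\phi}^0=\tilde{\mathbf x}^0$, and define

$$\begin{aligned}\Gamma(\mathbf v,\mathbf y)&=H(\mathbf v)+H^*(\mathbf y)-\langle\mathbf v,\mathbf y\rangle\ge0,&V^k&=\|\tilde{\boldsymbol\phi}^k\|^2+\tfrac2\gamma H^*(\mathbf y^k),\\ D^k&=2\Gamma(\tilde{\mathbf x}^k,\mathbf y^k)+(1-\lambda^2)\|\tilde{\boldsymbol\phi}_\perp^k\|^2,&T&=\tfrac1\gamma\big(1+\tfrac{\alpha L}{1-\lambda^2}\big).\end{aligned}$$

The next lemma adapts the dual coordinate ascent estimate of [14]. Dual functions of this form appear in [7], [15] for time-varying networks.

**Lemma 1** (DESCENT INEQUALITY). *Under Assumptions 1–3, if $\alpha\le1/L$ and $\mathbf x^0=\mathbf 1\otimes x^0$, then*

$$\mathbb EV^{k+1}\le\mathbb EV^k-\mathbb ED^k+n\alpha^2\sigma^2/\epsilon,\qquad V^k\le TD^k.\tag{16}$$

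*Proof:* We drop the index $k$ and condition on the past. With $\mathbf e=\nabla H(\tilde{\mathbf x})$, recursion (4) becomes

$$\mathbf y^+=(1-\gamma)\mathbf y+\gamma(\mathbf e+\alpha\mathbf s),\qquad\tilde{\boldsymbol\phi}^+=\tilde{\mathbf x}-(\mathbf e-\mathbf y)-\alpha\mathbf s.$$

Let $\ell=\alpha L-\gamma\le1-\gamma$. The function $H^*$ is $1/\ell$-strongly convex and $1/(\epsilon\alpha\mu)$-smooth. Hence

$$\begin{aligned}\mathbb E\|\tilde{\boldsymbol\phi}^+\|^2&\le\|\tilde{\mathbf x}\|^2-2\langle\tilde{\mathbf x},\mathbf e-\mathbf y\rangle+\|\mathbf e-\mathbf y\|^2+n\alpha^2\sigma^2,\\ \tfrac2\gamma\mathbb EH^*(\mathbf y^+)&\le\big(\tfrac2\gamma-2\big)H^*(\mathbf y)+2H^*(\mathbf e)-\tfrac{1-\gamma}\ell\|\mathbf e-\mathbf y\|^2+\tfrac{1-\epsilon}\epsilon n\alpha^2\sigma^2.\end{aligned}$$

Add these bounds, and use $H^*(\mathbf e)=\langle\tilde{\mathbf x},\mathbf e\rangle-H(\tilde{\mathbf x})$ and $\|\tilde{\mathbf x}\|^2\le\|\tilde{\boldsymbol\phi}\|^2-(1-\lambda^2)\|\tilde{\boldsymbol\phi}_\perp\|^2$. This proves the first claim.

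By (6), $\Gamma(\mathbf J\tilde{\mathbf x},\mathbf y)\ge H^*(\mathbf y)+\gamma\|\mathbf J\tilde{\mathbf x}\|^2$. Since $\Gamma(\cdot,\mathbf y)$ is nonnegative and $\ell$-smooth, $\sqrt{2\Gamma(\cdot,\mathbf y)}$ is $\sqrt\ell$-Lipschitz. Therefore

$$\gamma V\le2\Gamma(\mathbf J\tilde{\mathbf x},\mathbf y)+\gamma\|\tilde{\boldsymbol\phi}_\perp\|^2\le\Big(\sqrt{2\Gamma(\tilde{\mathbf x},\mathbf y)}+\sqrt{\alpha L}\,\|\tilde{\boldsymbol\phi}_\perp\|\Big)^2\le\gamma TD,$$

where the last step is the Cauchy–Schwarz inequality. ■

**Theorem 3** (LINEAR SPEEDUP). *Under Assumptions 1–3, if $\gamma=(1-\epsilon)\alpha\mu$, $\alpha\le1/(4L)$ and $\mathbf x^0=\mathbf 1\otimes x^0$, then*

$$\mathbb E\|\bar x^k-x^\star\|^2\le C_0\Big(1-\frac1T\Big)^k+\frac{\alpha\sigma^2}{n\mu}+\frac{3\kappa\lambda^2\alpha^2\sigma^2}{\epsilon(1-\epsilon)(1-\lambda^2)}\Big(1+\frac{\alpha L}{1-\lambda^2}\Big),\tag{17}$$

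*where $C_0=\big(1+\frac{3\alpha L}{\epsilon^2(1-\lambda^2)}\big)R^2$ and $R^2=\|x^0-x^\star\|^2+\frac{\|\nabla\mathbf f(\mathbf x^\star)\|^2}{n(1-\epsilon)\mu^2}$.*

*Proof:* By (5)–(6), $\bar x^{k+1}=\bar x^k-\frac\alpha n\sum_i\nabla F_i(x_i^k;\xi_i^k)$. Under Assumptions 2–3 and $\alpha\le1/(4L)$, this recursion alone implies the standard bound (see [6, Lemma 5])

$$\mathbb E\|\bar x^{k+1}-x^\star\|^2\le(1-\alpha\mu)\mathbb E\|\bar x^k-x^\star\|^2+\tfrac{3\alpha L}{2n}\mathbb E\|\mathbf x_\perp^k\|^2+\tfrac{\alpha^2\sigma^2}n.$$

The middle term is at most $\frac cn\mathbb ED^k$, where $c=\frac{3\alpha L\lambda^2}{2(1-\lambda^2)}$. Let $U_k=\mathbb E\|\bar x^k-x^\star\|^2+\frac cn\mathbb EV^k$. Lemma 1 gives

$$U_{k+1}\le(1-\alpha\mu)U_k+\tfrac{\alpha\mu c}n\mathbb EV^k+\tfrac{\alpha^2\sigma^2}n+\tfrac{c\alpha^2\sigma^2}\epsilon,\qquad\mathbb EV^k\le\big(1-\tfrac1T\big)^kV^0+\tfrac{Tn\alpha^2\sigma^2}\epsilon.$$

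Iterating, and using $\alpha\mu-1/T\ge\epsilon\alpha\mu$, we obtain

$$U_k\le\big(1-\tfrac1T\big)^k\Big(U_0+\tfrac{cV^0}{n\epsilon}\Big)+\tfrac{\alpha\sigma^2}{n\mu}+\tfrac{2cT\alpha^2\sigma^2}\epsilon.$$

Finally, $H^*(\mathbf y)\le\|\mathbf y\|^2/(2\epsilon\alpha\mu)$ gives $V^0\le nR^2/\epsilon$, and (17) follows. ■

**Remark 5** (TRANSIENT TIME). For a horizon $K$, take $\epsilon=1/2$ and $\alpha=8\ln K/(\mu K)$, which involves neither $n$ nor $\lambda$. Once $K/\ln K\ge32n\kappa/(1-\lambda^2)$, bound (17) is $O\big(\sigma^2\ln K/(\mu^2nK)+R^2/K^3\big)$. The transient time is thus $\tilde O(n\kappa/(1-\lambda))$. The bound for GT on the same networks contains the term $n\kappa/(1-\lambda)^3$ [6]. We make no comparison with methods that use several gossip rounds per iteration. ■

## VI. A SIX-NODE EXAMPLE

Let six nodes cycle through the three paths

$$0\text{–}1\text{–}5\text{–}2\text{–}4\text{–}3,\qquad5\text{–}0\text{–}4\text{–}1\text{–}3\text{–}2,\qquad4\text{–}5\text{–}3\text{–}0\text{–}2\text{–}1,$$

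with weight $1/4$ on each edge and the remaining weight on the diagonal. Each matrix satisfies the assumptions of [1], so noiseless Exact-Diffusion converges on each of them for $\alpha\le1/L$.

The cycle is the construction of Theorem 1 with $\gamma=1$, $\theta=1/2$, $n=6$ and $z_0=e^{\pi\mathrm i/3}$. For $a=\alpha\mu\le1/4$, equations (7) and (11) give

$$|2\Lambda(z_0)-1|^2=1-\frac{2(1-2a)}{3-3a+a^2}\le\frac23<\cos^2\frac\pi6.$$

Thus (12) holds. On this one cycle, for every $\alpha\le1/(4L)$, Exact-Diffusion diverges exponentially for suitable quadratic costs and a suitable starting path.

## VII. CONCLUSION

When the network may change, the network-independent learning rates of Exact-Diffusion form an explicit interval bounded away from zero. Lazy weights widen the interval at the cost of linear speedup, while a correction gain below $\alpha\mu$ retains both properties. We have not determined the best convergence rate throughout (10), or the stochastic behavior at $\gamma=\alpha\mu$.

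## APPENDIX I: PROOF OF THEOREM 1(i)

Throughout, let

$$a=a_\star,\quad b=2-a,\quad q=1-a,\quad t=a/b=\tfrac{1-q}{1+q},\quad\beta=1-\gamma.$$

Under (10), $H=H_a$ is convex and $b$-smooth, with $H(0)=0$ and $\nabla H(0)=0$. We have $(\gamma-a)b=\tau a^2$ and $\beta^2\le\beta\le q$. Consequently,

$$\tau t^2=(\gamma-a)/b\le\gamma,\qquad t(1+\beta^2)\le1-\beta^2.\tag{18}$$

If $\tau>0$, then $q>\beta$ and the second inequality is strict.

Symbols without a time index denote sequences on $\mathbb Z$, and their inner products and squared norms are summed over time. Let $z$ be the shift, $(z\mathbf p)^k=\mathbf p^{k+1}$, and let $\bar z=z^{-1}$. A real rational function of $z$ with no pole on the unit circle acts on bounded sequences through its Laurent series on that circle. Its adjoint, for the pairing of bounded and summable sequences, is obtained by exchanging $z$ and $\bar z$. As before, $M=(z-1)/(z-\beta)$.

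### A. The node inequality

The next lemma rests on an explicit noncausal multiplier of Zames–Falb type [12], [13].

**Lemma 2** (NODE INEQUALITY). *Let $\mathbf x$ vanish for $k<0$ and converge exponentially fast to some limit as $k\to\infty$. Define*

$$\mathbf e^k=\nabla H(\mathbf x^k),\quad\mathbf v=\mathbf x-\mathbf e/b,\quad\mathbf u=M\mathbf v,\quad\boldsymbol\eta=M\mathbf e,$$

$$\mathbf d=(\gamma-a)M\mathbf x-\boldsymbol\eta,\quad\mathbf A=(z-1)\mathbf u,\quad\mathbf B=(z+1)\boldsymbol\eta.$$

*Then, for some $c>0$ depending only on $\gamma$ and $\theta$,*

$$\mathbf x+\mathbf d-z\mathbf x=-(a\mathbf u+\mathbf A+\mathbf B/b),\tag{19}$$

$$\sum_kN(\mathbf x^k+\mathbf d^k,\mathbf x^{k+1})\le-c\tau\big(\|\mathbf A\|^2+\|\mathbf B\|^2\big).\tag{20}$$

*Proof:* The sequences $\mathbf u,\boldsymbol\eta,\mathbf d$ decay exponentially, so the sums below converge absolutely. Let $\mathbf y=M\mathbf x=\mathbf u+\boldsymbol\eta/b$. Since $(z-1)\mathbf x=(z-\beta)\mathbf y$, the left side of (19) is $-(z-q)\mathbf y-\boldsymbol\eta$. This gives (19), because $b-q=1$.

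*Step 1: energy balance.* For $\mathbf p\in\{\mathbf x,\mathbf e\}$, the sequence $\hat{\mathbf p}=\mathbf p-M\mathbf p$ satisfies $\hat{\mathbf p}^{k+1}=\hat{\mathbf p}^k+\gamma(M\mathbf p)^k$. Squaring and summing gives

$$2\langle\mathbf p,M\mathbf p\rangle=(2-\gamma)\|M\mathbf p\|^2+\|\mathbf p^\infty\|^2/\gamma.$$

Apply this to $\langle\mathbf x,\mathbf d\rangle=(\gamma-a)\langle\mathbf x,M\mathbf x\rangle-\frac1b\langle\mathbf e,M\mathbf e\rangle-\langle\mathbf v,M\mathbf e\rangle$. Discarding the nonpositive terms at infinity, we get

$$\begin{aligned}\sum_k\big(\|\mathbf x^k+\mathbf d^k\|^2-\|\mathbf x^{k+1}\|^2\big)&=2\langle\mathbf x,\mathbf d\rangle+\|\mathbf d\|^2-\|\mathbf x^\infty\|^2\\&\le(\gamma-a)\big(b\|\mathbf y\|^2-2\langle\mathbf y,\boldsymbol\eta\rangle+\|\boldsymbol\eta\|^2/b\big)-2\langle\mathbf v,M\mathbf e\rangle\\&=\tau a^2\|\mathbf u\|^2-2\langle\mathbf v,M\mathbf e\rangle.\end{aligned}$$

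Next, $2\langle\mathbf u,\mathbf A\rangle=-\|\mathbf A\|^2$ and $2\mathbf u=(z+1)\mathbf u-\mathbf A$ imply

$$\|a\mathbf u+\mathbf A+\mathbf B/b\|^2=a^2\|\mathbf u\|^2+q\|\mathbf A\|^2+\|\mathbf B\|^2/b^2+\langle\mathbf A,\mathbf B\rangle+t\langle(z+1)\mathbf u,\mathbf B\rangle.$$

For any filter $\Xi$, we have $\langle\mathbf A,\Xi\mathbf B\rangle=\langle\mathbf u,(\bar z-z)\Xi\boldsymbol\eta\rangle$. The left side of (20) is therefore at most $-\tau Q-\langle\mathbf v,Z\mathbf e\rangle$, where

$$\begin{aligned}Q&=q\|\mathbf A\|^2+\|\mathbf B\|^2/b^2+\langle\mathbf A,(1-\Xi)\mathbf B\rangle,\\ Z&=2M+\tau|M|^2\big[t|1+z|^2+(\bar z-z)\Xi\big].\end{aligned}$$

We choose

$$\Xi=\frac{t^2(1+\beta^2)+t\beta(z-\bar z)}\Delta,\qquad\Delta=|1+\beta z|^2.$$

*Step 2: $Q$ is positive definite when $\tau>0$.* On the unit circle, $\beta^2|z-\bar z|^2=-\Delta^2+2(1+\beta^2)\Delta-(1-\beta^2)^2$. Together with (18), this gives

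$$|1-\Xi|^2=1-t^2-t^2\,\frac{(1-\beta^2)^2-t^2(1+\beta^2)^2}{\Delta^2}<1-t^2=\frac{4q}{b^2}.$$

By compactness of the circle and Parseval's identity, $Q\ge c(\|\mathbf A\|^2+\|\mathbf B\|^2)$.

*Step 3: the coefficients of $Z$.* Using $\Delta+\beta|1-z|^2=(1+\beta)^2$, we find

$$Z=2M+\tau t\,\frac{(1+\beta)^2(2-z^2-\bar z^2)+t(1+\beta^2)(2\bar z-2z-\bar z^2+z^2)}{|1-\beta^2z^2|^2}.$$

With the convention $0^0=1$,

$$M=1-\gamma\sum_{j\ge1}\beta^{j-1}z^{-j},\qquad\frac1{|1-\beta^2z^2|^2}=\frac1{1-\beta^4}\sum_{j\text{ even}}\beta^{|j|}z^j.$$

As $Z(1)=0$, we can write $Z=\sum_{j\ne0}p_j(1-z^{-j})$. Let $h=(1+\beta)^2\frac{1-\beta^2}{1+\beta^2}\ge1-\beta^2$. For odd $j\ge1$,

$$p_j=2(\gamma-\tau t^2)\beta^{j-1},\qquad p_{-j}=2\tau t^2\beta^{j-1}.$$

For even $j\ge2$,

$$p_j=2\gamma\beta^{j-1}+\tau t\big[h+t(1+\beta^2)\big]\beta^{j-2},\qquad p_{-j}=\tau t\big[h-t(1+\beta^2)\big]\beta^{j-2}.$$

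All these coefficients are nonnegative by (18). Since $Z-2M$ vanishes to second order at $z=1$, we also have $\sum_jjp_j=2M'(1)=2/\gamma$.

*Step 4: $\langle\mathbf v,Z\mathbf e\rangle\ge0$.* A convex $b$-smooth function satisfies [16, Thm. 2.1.5]

$$H(\mathbf x^k)\ge H(\mathbf x^l)+\langle\mathbf e^l,\mathbf x^k-\mathbf x^l\rangle+\tfrac1{2b}\|\mathbf e^k-\mathbf e^l\|^2.$$

With $G^k=\langle\mathbf e^k,\mathbf x^k\rangle-H(\mathbf x^k)-\frac1{2b}\|\mathbf e^k\|^2$, this rearranges to $\langle\mathbf v^k,\mathbf e^k-\mathbf e^l\rangle\ge G^k-G^l$. Taking $k<0$ shows that $G^l\ge0$. Taking $l=k-j$ and summing over $k$ gives $\langle\mathbf v,(1-z^{-j})\mathbf e\rangle\ge jG^\infty$. Hence $\langle\mathbf v,Z\mathbf e\rangle\ge2G^\infty/\gamma\ge0$, which proves (20). ■

### B. Convergence

Consider any initial state satisfying (6). Fix $K\ge1$ and replace $W_k$ by $I$ for $k\ge K$. This does not affect the iterates up to time $K$. Define

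$$I_0=\|\tilde{\mathbf x}^0\|+\|\tilde{\boldsymbol\psi}^0\|,\qquad S^2=\sum_{k=0}^K\big(\|\tilde{\mathbf x}^k\|^2+\|\tilde{\boldsymbol\psi}^k\|^2\big),\qquad P^2=\sum_{k=0}^K\|\tilde{\mathbf x}_\perp^k\|^2.$$

The constants in $\lesssim$ and $O(\cdot)$ below depend only on $\alpha\mu,\alpha L,\gamma,\theta,\lambda$.

*Step 1: reduction to the consensus error.* The map $\mathbf v\mapsto\mathbf v-\mathbf g(\mathbf v)$ is a contraction with factor $\delta=\max\{|1-\alpha\mu|,|1-\alpha L|\}<1$. By (4)–(6),

$$\|\tilde{\mathbf x}^{k+1}\|\le\delta\|\tilde{\mathbf x}^k\|+\|\tilde{\mathbf x}_\perp^{k+1}\|,\qquad\|\tilde{\boldsymbol\psi}^{k+1}\|\le\beta\|\tilde{\boldsymbol\psi}^k\|+3\|\tilde{\mathbf x}^k\|.$$

Thus

$$I_0\lesssim S\lesssim I_0+P.\tag{21}$$

For $k\ge K$ we have $\mathbf r^k=0$, so (5) iterates a fixed contraction. Hence $\tilde{\mathbf x}^k$ converges exponentially fast, and $\sup_k\|\tilde{\mathbf x}^k\|\lesssim S$.

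*Step 2: applying Lemma 2.* Set $\tilde{\boldsymbol\phi}^0=\tilde{\mathbf x}^0$, extend $\tilde{\mathbf x}$ and $\tilde{\boldsymbol\phi}$ by zero to negative times, and apply the lemma to $\tilde{\mathbf x}$. Solving the first line of (4) gives

$$\tilde{\boldsymbol\phi}^{k+1}=\tilde{\mathbf x}^k+\mathbf d^k+\boldsymbol\nu^k,$$

where $\boldsymbol\nu^k=-\gamma\beta^k\tilde{\boldsymbol\psi}^0$ for $k\ge0$, $\boldsymbol\nu^{-1}=\tilde{\mathbf x}^0$, and earlier terms vanish. We have $\sum_k\|\boldsymbol\nu^k\|=I_0$ and $\sup_k\|\mathbf d^k\|\lesssim S$. Since $N$ is quadratic, inserting $\boldsymbol\nu$ changes the sum in (20) by $O(I_0S)$. With $E^2=\|\mathbf A\|^2+\|\mathbf B\|^2$, we obtain

$$\sum_{k=1}^KN(\tilde{\boldsymbol\phi}^k,\tilde{\mathbf x}^k)+c\tau E^2\lesssim I_0S.\tag{22}$$

Every term on the left is nonnegative by (7).

*Step 3: $P^2\lesssim I_0S$.* If $\tau=0$, this follows from (22), because $N(\tilde{\boldsymbol\phi}^k,\tilde{\mathbf x}^k)\ge(1-\lambda^2)\|\tilde{\mathbf x}_\perp^k\|^2$ for $1\le k\le K$.

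If $\tau>0$, then (22) gives $E^2\lesssim I_0S$. Write $\mathbf p\approx\mathbf p'$ when $\|\mathbf p-\mathbf p'\|\lesssim E+I_0$. By (19), $\mathbf r\approx-a\mathbf u$, and so $(z-\bar z)\mathbf r\approx0$. Moreover,

$$(z-\bar z)\tilde{\mathbf x}=(1-\beta\bar z)(2\mathbf u+\mathbf A+\mathbf B/b)\approx2\gamma\mathbf u.$$

Hence $\mathbf r\approx-\frac a{2\gamma}(z-\bar z)\tilde{\mathbf x}$. The sequence $\mathbf r$ is supported on $0\le k<K$ and satisfies $\mathbf J\mathbf r^k=0$. Taking the inner product with $\mathbf r$ and summing by parts,

$$\|\mathbf r\|^2=\tfrac a{2\gamma}\langle(z-\bar z)\mathbf r,\tilde{\mathbf x}_\perp\rangle+O\big((E+I_0)\|\mathbf r\|\big)\lesssim(E+I_0)(P+\|\mathbf r\|).$$

For $0\le k<K$, condition (3) gives $\|\mathbf r^k\|\ge(1-\lambda)\|\tilde{\mathbf x}_\perp^{k+1}\|$, so $P\lesssim I_0+\|\mathbf r\|$. It follows that $\|\mathbf r\|\lesssim E+I_0$, and therefore $P^2\lesssim I_0S$.

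*Step 4: linear rate.* Step 3 and (21) give $S\lesssim I_0$, uniformly in $K$. For the original run, let $\zeta_k=\|\tilde{\mathbf x}^k\|^2+\|\tilde{\boldsymbol\psi}^k\|^2$ and $\Sigma_k=\sum_{j\ge k}\zeta_j$. Because (6) holds at all times, the argument can be started at any $k$, which yields $\Sigma_k\le C\zeta_k$. Hence $\Sigma_{k+1}\le(1-1/C)\Sigma_k$, and $\zeta_k\le C(1-1/C)^k\zeta_0$. ■

## REFERENCES

[1] H. Yuan, S. A. Alghunaim, and K. Yuan, "Achieving linear speedup with network-independent learning rates in decentralized stochastic optimization," in *IEEE Conference on Decision and Control*, 2023.

[2] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. Stich, "A unified theory of decentralized SGD with changing topology and local updates," in *International Conference on Machine Learning*, 2020.

[3] K. Yuan, B. Ying, X. Zhao, and A. H. Sayed, "Exact diffusion for distributed optimization and learning, Part I: Algorithm development," *IEEE Transactions on Signal Processing*, 2019.

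[4] Z. Li, W. Shi, and M. Yan, "A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates," *IEEE Transactions on Signal Processing*, 2019.

[5] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM Journal on Optimization*, 2017.

[6] S. A. Alghunaim, "Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis," arXiv:2608.16271, 2026.

[7] D. Kovalev, E. Gasanov, P. Richtárik, and A. Gasnikov, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," arXiv:2106.04469, 2021.

[8] A. Sundararajan, B. Van Scoy, and L. Lessard, "Analysis and design of first-order distributed optimization algorithms over time-varying graphs," *IEEE Transactions on Control of Network Systems*, 2020.

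[9] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, 2023.

[10] M. Li, G. Chesi, and Y. Hong, "Input-feedforward-passivity-based distributed optimization over jointly connected balanced digraphs," *IEEE Transactions on Automatic Control*, 2021.

[11] M. Li, L. Su, and T. Liu, "Distributed optimization with event-triggered communication via input feedforward passivity," *IEEE Control Systems Letters*, 2021.

[12] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, 2016.

[13] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control*, 1968.

[14] S. Shalev-Shwartz and T. Zhang, "Stochastic dual coordinate ascent methods for regularized loss minimization," *Journal of Machine Learning Research*, 2013.

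[15] C. H. J. Pang, "Distributed deterministic asynchronous algorithms in time-varying graphs through Dykstra splitting," *SIAM Journal on Optimization*, 2019.

[16] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.
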